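# A computational barrier to efficient estimation with conditionally independent components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence can be used to estimate an expectation with smaller asymptotic variance than that of the empirical estimator. We show that this gain can exist and yet be out of reach in polynomial time, provided noisy parity equations are hard to distinguish from noise. Our models have finitely valued responses that are conditionally independent given covariates of fixed dimension. The responses share covariates along a regular, well-connected graph of degree at least three, and the density is positive and Hölder smooth. In an explicit range of smoothness, the empirical estimator is locally asymptotically minimax among polynomial-time estimators, for every bounded function and at every distribution, while an exhaustive search can do better by an arbitrarily large factor. In a slightly larger model the search attains the Hájek–Le Cam bound everywhere. For complete graphs we determine both minimax variances at all but finitely many degrees of smoothness, under the small-bias form of the hardness assumption.

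**Keywords:** graphical model, local asymptotic minimax risk, statistical–computational gap, noisy XOR, cut norm

**AMS Subject Classifications:** Primary: 62G05; Secondary: 62G20, 68Q17

## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent with density $p$, and let $f$ be bounded. If nothing is known about $p$, the best estimator of $E_pf$ is the empirical estimator $\mathbb P_nf=n^{-1}\sum_if(Z_i)$. Müller, Schick and Wefelmeyer (2011) showed how to improve on it when two components of $Z$ are conditionally independent given a third. Under smoothness assumptions their plug-in estimator is efficient, and it is easy to compute. They named graphical models as an application.

Here we ask whether such an improvement, when it exists, can always be computed. Under a standard type of complexity assumption the answer is no.

Let $\Gamma$ be a simple $k$-regular graph on $\{1,\dots,m\}$ with $k\ge2$. Each vertex $j$ carries a response $Y_j$ in a finite set $\mathcal Y$ with at least two elements. Each edge $e$ carries a covariate $X_e\in[0,1]^d$. Put $Z=(Y,X)$, and let $C_j$ be the set of variables consisting of $y_j$ and the $x_e$ with $e\ni j$. Our model $\mathcal P$ consists of densities

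$$p(z)\propto\exp\sum_{j=1}^m\varphi_j(z_{C_j}) \tag{1.1}$$

with potentials $\varphi_j$ in a Hölder ball of order $s$. The responses are then conditionally independent given $X$, and each depends only on its own $k$ covariates. If $\Gamma$ has no triangles, (1.1) is an undirected graphical model with cliques $C_j$; see Lauritzen (1996).

For a set $A$ of vertices put $C_A=\bigcup_{j\in A}C_j$. Let $H_l$ be the space of sums of square-integrable functions of $z_{C_A}$ with $|A|\le l$. Let $f_{l,p}$ be the projection of $f$ onto $H_l$ in $L_2(p)$, and let $V_l$ be its variance. Then

$$V_1\le V_2\le\dots\le V_m=\operatorname{Var}_pf,$$

and $V_1$ is the Hájek–Le Cam bound for $\mathcal P$.

Our main result is Theorem 3.1. Suppose that $k\ge3$ and that $\Gamma$ is $k$-edge-connected, which means that at least $k$ edges leave every nonempty proper set of vertices. Let

$$\frac{d}{2(m-1)}<s<\frac{kd}{4(m-1)}. \tag{1.2}$$

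Then some estimator has asymptotic variance $V_{m-1}$, uniformly over the model. But under Assumption A($k$) of Section 3, on the hardness of noisy $k$-XOR, *no polynomial-time estimator has smaller local minimax risk than the empirical estimator, for any $f$ and at any $p$.* If the model also admits very smooth interactions from $H_{m-1}$, then $V_{m-1}$ is its Hájek–Le Cam bound. In that model a uniformly efficient estimator exists for every $f$, and none of its gain is available in polynomial time.

Table 1 gives the exact risks for the complete graph. The column for arbitrary estimators needs no complexity assumption.

**Table 1.** Local asymptotic minimax risk in $\mathcal P$ for the complete graph on $m\ge4$ vertices.

| Smoothness | Arbitrary estimators | Polynomial time, under A($m-1$) |
|---|---|---|
| $s>d/4$ | $V_1$ | $V_1$ |
| $d/(2l)<s<d/(2l-2)$, $3\le l<m$ | $V_l$ | $\operatorname{Var}_pf$ |
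| $s<d/(2m-2)$ | $\operatorname{Var}_pf$ | $\operatorname{Var}_pf$ |

It is known that information bounds can be unattainable for statistical reasons; see Ritov and Bickel (1990) and Robins and Ritov (1997). Robins, Li, Tchetgen and van der Vaart (2008) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) studied the smoothness threshold $d/4$ for functionals with a bilinear remainder. Shah and Peters (2020) showed that conditional independence cannot be tested without further assumptions. Phung and Shpitser (2026) described the influence functions of general Markov models. These results do not restrict computing time.

Computational lower bounds, such as that of Berthet and Rigollet (2013), usually concern rates in models of growing dimension. Here the dimension is fixed, the rate is $n^{-1/2}$, and computing time determines the asymptotic variance. We know of no earlier result of this kind.

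Several of our tools are borrowed. Perturbing different factors with common random signs is the device of Robins et al. (2009). Multiplying parity equations to obtain new ones is called resolution, and was used for average-case reductions by Bresler and Harbuzova (2026). Our estimators use the cut norm of Frieze and Kannan (1999), tensor unfolding as in Montanari and Richard (2014), and truncated U-statistics as in Kerkyacharian and Picard (1996) and Robins et al. (2008).

Section 2 describes the estimators and states their stochastic expansion. Section 3 contains the lower bounds and the main theorem. Section 4 gives examples, and Section 5 proves the expansion.

## 2. Stochastic expansion of the estimators

Densities and integrals refer to the uniform distribution $\mu$ on the sample space. Let $\|\varphi\|_s$ be the maximum over $y$ of the usual Hölder norm of order $s>0$ in $x$. Fix $L>0$. The model $\mathcal P$ consists of the densities (1.1) with $\|\varphi_j\|_s<L$ for all $j$. For $1\le l<m$, the larger model $\mathcal P_l$ consists of the densities

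$$p\propto\exp\Big(\sum_j\varphi_j+\psi\Big),\qquad \|\varphi_j\|_s<L,\quad\psi\in H_l,\quad\sup_\alpha\|\partial_x^\alpha\psi\|_\infty<L .$$

All these densities are uniformly bounded and bounded away from zero.

We have the orthogonal ANOVA decomposition $L_2(\mu)=\bigoplus_SG_S$. Here $G_S$ consists of the functions of the variables in $S$ that integrate to zero in each of them, and each $x_e$ counts as one variable. The space $H_l$ is the sum of those $G_S$ for which $S$ is covered by $l$ of the sets $C_j$. In particular, $H_l$ is closed.

We call an estimator sequence *feasible* if it is computed from the responses and the leading binary digits of the covariates by Boolean circuits of size $n^{O(1)}$, possibly randomized. This includes all polynomial-time algorithms. It also permits precomputed tables of polynomial size, so $f$ need not be computable.

The empirical estimator has a feasible version. Replace $f$ by its rounded averages $f_n$ over dyadic cubes of side at most $n^{-C}$. Then $f_n\to f$ in $L_2$. Since $p$ is Hölder continuous, $E_pf_n-E_pf=O(1/n)$ for large $C$.

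Our estimators have the form

$$\mathbb T=\frac1{|I|}\sum_{i\in I}\Big(f(Z_i)-\frac{\hat w(Z_i)}{\hat p(Z_i)}\Big)+\mathbb U . \tag{2.1}$$

The function $\hat w$ is orthogonal to $H_l$ in $L_2(\mu)$. Both $\hat w$ and the density estimator $\hat p$ are computed from the $o(n)$ observations outside $I$. The correction $\mathbb U$ is zero except in part (c) below.

**Theorem 2.1.** *Let $f$ be bounded and measurable, and let $1\le l<m$. Consider the expansion*

$$nE_p\big[(\mathbb T-\mathbb P_nf_{l,p})^2\big]\to0. \tag{2.2}$$

*(a) If $s>d/(2l)$, some estimator satisfies (2.2) uniformly over $\mathcal P_l$.*

*(b) If $k$ is even and $s>kd/(4l)$, some feasible estimator satisfies (2.2) uniformly over $\mathcal P_l$.*

*(c) If $s>d/4$, some feasible estimator satisfies (2.2) with $l=1$ uniformly over $\mathcal P$.*

**Remark 1.** The average in (2.1) has bias $-\int\hat w\,p/\hat p$. In (a) we make this small by fitting $\hat p$ against all products of $k$ bounded functions of single covariates, at all resolutions. This involves an exhaustive search. In (b) we replace the supremum over these products by an operator norm, which requires $k/2$ times as much smoothness. The estimators may depend on $s$ and $L$.

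## 3. Optimality of the empirical estimator in polynomial time

Fix a bounded $f$, one of the models above, and a density $p_0$ in it. The local risk of an estimator sequence $T_n$ is

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\|p-p_0\|_\infty\le\delta}nE_p\big[(T_n-E_pf)^2\big],$$

where $p$ runs through the model. Let $R$ be its infimum over all estimators, and $R_{\rm poly}$ its infimum over feasible ones. In this section variances refer to $p_0$. We have $R\le R_{\rm poly}\le\operatorname{Var}f$.

We use the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) in the following form. Let $p_t$ be differentiable in quadratic mean at $t=0$, with nonzero score $g-E_{p_0}g$, and let $\ell(x)=\min(x^2,c)$. Then every estimator sequence satisfies

$$\sup_{\Theta\ \rm finite}\liminf_n\max_{\theta\in\Theta}E_{\theta/\sqrt n}\,\ell\big(\sqrt n(T_n-E_{\theta/\sqrt n}f)\big)\ge E\ell(\zeta), \tag{3.1}$$

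where $\zeta$ is centered normal with variance $\operatorname{Cov}(f,g)^2/\operatorname{Var}g$. Taking $p_t\propto p_0e^{tg}$ with $g$ polynomial in $x$ gives the classical bounds

$$R\ge V_1\ \text{ in }\mathcal P,\qquad R\ge V_l\ \text{ in }\mathcal P_l. \tag{3.2}$$

An instance of *noisy $k$-XOR* has a secret $\sigma$, uniform on $\{\pm1\}^N$, and $M$ equations that are independent given $\sigma$. An equation consists of a uniform $k$-subset $\{i_1,\dots,i_k\}$ and the label $\sigma_{i_1}\cdots\sigma_{i_k}\xi$. Here $\xi$ is an independent sign whose mean $\varepsilon$ is called the bias. The null instance has bias zero. The *advantage* of a test is the absolute difference of its acceptance probabilities on the two instances.

**Assumption A($k$).** For all $C,\delta>0$ and all large $N$, no circuit of size $N^C$ has advantage at least $1/2$ for any $M\le N^C$ and $0<\varepsilon\le1/2$ with $M\varepsilon^2\le N^{k/2-\delta}$.

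**Assumption A$_0$($k$).** The same statement, required only for $\varepsilon=1/2$.

Assumptions like A$_0$ go back to Feige (2002) and Alekhnovich (2003). The threshold $M\varepsilon^2\asymp N^{k/2}$ in A is the conjectured one; see Bresler and Harbuzova (2026, Section 2.1). They state it for algorithms, while we assume it for circuits. Evidence comes from statistical query bounds (Feldman, Perkins and Vempala 2018) and low-degree bounds (Mao 2026).

**Theorem 3.1.** *Let $\Gamma$ be $k$-regular and $k$-edge-connected with $k\ge3$. Assume either A($k$) and $s<kd/(4m-4)$, or A$_0$($k$) and $s<kd/(4m-2)$. Then, in $\mathcal P$ and in every $\mathcal P_l$,*

$$R_{\rm poly}=\operatorname{Var}f\qquad\text{for all bounded $f$ and all $p_0$.}$$

*If also $s>d/(2l)$ for some $l<m$, then $R=V_l$ in $\mathcal P_l$, and $R\le V_l$ in $\mathcal P$.*

For $l=m-1$ the range of $s$ is nonempty under either assumption.

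**Theorem 3.2.** *For the complete graph on $m\ge4$ vertices, $R$ and $R_{\rm poly}$ in $\mathcal P$ are given by Table 1. Assumption A($m-1$) is needed only for $R_{\rm poly}$ when $s<d/4$.*

The proofs rest on a lemma and a proposition.

**Lemma 3.3.** *Let $M\le N^{O(1)}$, $0<\varepsilon\le1/2$, and fix $\delta>0$. The advantage of polynomial-size circuits tends to zero if A($k$) holds and $M\varepsilon^2\le N^{k/2-\delta}$, or if A$_0$($k$) holds and $M\varepsilon\le N^{k/2-\delta}$. If $k=2$ and $M\varepsilon^2=o(N)$, the advantage of arbitrary tests tends to zero.*

**Proof.** Split an instance into batches, and multiply the labels in each batch by the parities of a fresh uniform secret. This gives independent instances. An advantage bounded away from zero along a subsequence can therefore be raised above $1/2$ by counting acceptances over a fixed number of batches. Random bits can be fixed without loss of advantage. This proves the claim under A, and under A$_0$ for bias $1/2$.

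For smaller bias, take each equation from an instance of bias $1/2$ with probability $2\varepsilon$, and use a null equation otherwise. With probability tending to one, this consumes at most $N^{k/2-\delta/2}$ equations.

For $k=2$, let $S$ be a sum of $N$ independent uniform signs. The second moment of the likelihood ratio is

$$E\Big(1+\varepsilon^2\frac{S^2-N}{N^2-N}\Big)^M\le Ee^{M\varepsilon^2S^2/N^2}\le(1-2M\varepsilon^2/N)^{-1/2}\to1.\qquad\square$$

**Proposition 3.4.** *Consider a family of subgraphs of $\Gamma$, each $k'$-regular and $k'$-edge-connected with $m'$ vertices, where $k'\ge2$. Let $H$ be the sum, over their vertex sets $A$, of the spaces of square-integrable functions of $z_{C_A}$. Let $V$ be the variance of the projection of $f$ onto $H$ in $L_2(p_0)$.*

*(i) If A($k'$) holds and $s<k'd/(4m'-4)$, or if A$_0$($k'$) holds and $s<k'd/(4m'-2)$, then $R_{\rm poly}\ge V$.*

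*(ii) If $k'=2$ and $s<d/(2m'-2)$, then $R\ge V$.*

**Proof.** In this proof we write $k,m$ for $k',m'$. Call a product $\prod_{j\in A}g_j(z_{C_j})$ an *atom* if $A$ is the vertex set of one of the subgraphs and each $g_j$ is polynomial in $x$. Finite sums of atoms are dense in $H$. Fix such a sum $g$, not constant, and put $p_t=p_0(1+t(g-E_{p_0}g))$.

This family need not lie in the model. For each fixed $\theta$ we construct random densities in the model that imitate $p_{\theta/\sqrt n}$.

*Step 1: the random densities.* Put $t_0=(2m-1)/(km)$ when using A$_0$, and $t_0=(2m-2)/(km)$ otherwise. The condition on $s$ lets us choose $t_1$ with

$$t_0<t_1<\min\{2/k,\ d/(2ms)\}.$$

Divide $[0,1]^d$ into $N\asymp n^{t_1}$ dyadic cubes of side $h$, and put $\varepsilon=n^{-1/(2m)}$. Choose a smooth function $0\le\beta\le1$ that vanishes near the boundaries of the cubes and equals one outside a set of measure $O(1/\log n)$. We can take its derivatives of order $r$ to be $O((h^{-1}\log n)^r)$.

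Write $\theta g$ as a sum of atoms, and consider one of them, $\prod_{j\in A}g_j$. All edges below are those of its subgraph. For each edge $e$ let $\sigma_e(x_e)$ be constant on the cubes, with independent uniform signs as values. Define

$$v_j=\varepsilon g_j\prod_{e\ni j}\sigma_e(x_e)\beta(x_e),\qquad r_\sigma=\prod_{j\in A}(1+v_j).$$

Let $\partial B$ be the set of edges leaving $B\subset A$, and put $\sigma_{\partial B}=\prod_{e\in\partial B}\sigma_e(x_e)$. Signs on edges inside $B$ cancel in $\prod_{j\in B}v_j$. Hence

$$r_\sigma=1+\gamma+\sum_{\emptyset\ne B\subsetneq A}\varepsilon^{|B|}a_B\,\sigma_{\partial B},\qquad \gamma=n^{-1/2}\prod_jg_j\prod_e\beta^2(x_e). \tag{3.3}$$

The functions $\gamma$ and $a_B$ are nonrandom, and $|a_B|\le C_0$ for a constant $C_0\ge1$.

Using independent signs for different atoms, define the densities

$$p_\sigma\propto p_0\prod_{\rm atoms}r_\sigma,\qquad\bar p\propto p_0\prod_{\rm atoms}(1+\gamma).$$

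We have $\|\log(1+v_j)\|_s=O(\varepsilon(h^{-1}\log n)^s)\to0$. Thus, for large $n$, every $p_\sigma$ lies in the model, and $p_\sigma\to p_0$ uniformly. Also $\|\bar p-p_{\theta/\sqrt n}\|_2=o(n^{-1/2})$. Samples of size $n$ from these last two densities therefore have total variation distance tending to zero.

Let $F$ be bounded and independent of the signs of one atom. Orthogonality of distinct products of signs gives

$$E\Big(\varepsilon^{|B|}\int F\sigma_{\partial B}\Big)^2=O(\varepsilon^2N^{-|\partial B|})=O(\varepsilon^2N^{-k})=o(1/n).$$

Apply this to the numerator and denominator of $E_{p_\sigma}f$, one atom at a time. We obtain

$$E_{p_\sigma}f=E_{\theta/\sqrt n}f+o_p(n^{-1/2}). \tag{3.4}$$

*Step 2: equations for the terms in (3.3).* Fix an atom. Put $K=2^m-2$ and $\varepsilon_1=2KC_0\varepsilon$. Take a noisy $k$-XOR instance with $Nkm/2$ unknowns, bias $\varepsilon_1$ or zero, and $\lceil Cn\log^2n\rceil$ equations. Since $t_1>t_0$, Lemma 3.3 applies to it.

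Split the secret into blocks $\sigma_e$ of length $N$. Say that an equation has type $j$ if it has one index in each block $e\ni j$. For large $C$, with probability tending to one, we can reserve $M_1=\lceil n\log^2n\rceil$ separate equations of type $j$ for every pair $(B,j)$ with $j\in B\subsetneq A$.

Fix $B$, and let $e(B)$ be the number of edges inside it. A *match* is a choice of one reserved equation for each $j\in B$ such that the two indices agree on every edge inside $B$. For nonempty $B'\subset B$, edge-connectivity gives

$$e(B')=\tfrac12(k|B'|-|\partial B'|)\le\tfrac k2(|B'|-1).$$

Since $t_1<2/k$, it follows that $N^{e(B')}\le M_1^{|B'|-1}$.

The expected number of matches is $\lambda=M_1^{|B|}N^{-e(B)}$. Count the ordered pairs of matches that share an equation, including equal pairs. Their expected number is at most

$$\sum_{\emptyset\ne B'\subset B}\lambda^2N^{e(B')}M_1^{-|B'|}\le2^m\lambda^2/M_1.$$

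This also bounds the variance of the number of matches. With probability tending to one, there are therefore $W\ge\lambda/2$ matches and $W'\le\lambda^2\log n/M_1$ such pairs. At least half of the matches meet at most $2W'/W$ matches. Greedy selection among these yields at least $W^2/(4W')\ge n\log n/16$ disjoint matches, in polynomial time.

Carry out the selection using only the indices on edges inside $B$. The indices on $\partial B$ and the noise signs then retain their distribution. Multiply the labels within each selected match. Given $\sigma$, we obtain independent *$B$-equations*. Each consists of uniform cubes for the edges in $\partial B$ and a label with conditional mean $\varepsilon_1^{|B|}\sigma_{\partial B}$. For the null instance the conditional mean is zero.

*Step 3: simulating a sample.* Let $q$ be a known function, bounded and bounded away from zero. Repeat the following. Choose one of the $K$ sets $B$ uniformly, and take an unused $B$-equation, with label $\omega$. Draw $z$ from $\mu$ conditionally on the cubes in that equation. For a small constant $c>0$, accept $z$ with probability

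$$c\,q(z)\Big(1+\gamma(z)+K(\varepsilon/\varepsilon_1)^{|B|}a_B(z)\,\omega\Big).$$

The last summand is at most $1/2$ in absolute value, so this probability is bounded away from zero. With probability tending to one we obtain $n$ points before the equations run out. By (3.3), the accepted points are independent given $\sigma$, with density proportional to $qr_\sigma$. For the null instance their density is proportional to $q(1+\gamma)$.

Take for $q$ the product of $p_0$ and the factors $r_\sigma$ or $1+\gamma$ of the other atoms, whose signs we draw ourselves. The functions $q,\gamma,a_B$ have Hölder constants of at most polynomial size. Rounding them to step functions of polynomial resolution changes the distribution of the sample by $o(1)$ in total variation. The simulation can thus be performed by a polynomial-size circuit.

We now replace $r_\sigma$ by $1+\gamma$, one atom at a time. By Lemma 3.3, polynomial-size circuits have vanishing advantage between a sample from the random density $p_\sigma$ and a sample from $\bar p$. In case (ii) this holds for all tests.

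*Step 4: conclusion.* Let $T_n$ be feasible in case (i) and arbitrary in case (ii). Consider the test that accepts with probability proportional to $\ell(\sqrt n(T_n-E_{\theta/\sqrt n}f))$, suitably rounded. Steps 1 and 3, together with (3.4), give

$$E_\sigma E_{p_\sigma}\ell\big(\sqrt n(T_n-E_{p_\sigma}f)\big)=E_{\theta/\sqrt n}\,\ell\big(\sqrt n(T_n-E_{\theta/\sqrt n}f)\big)+o(1).$$

Apply (3.1) and remove the truncation in $\ell$. The local risk is then at least $\operatorname{Cov}(f,g)^2/\operatorname{Var}g$. The supremum of this over $g$ is $V$. $\square$

**Proof of Theorem 3.1.** Apply Proposition 3.4(i) to $\Gamma$ itself, for which $H=L_2$. The statements on $R$ follow from Theorem 2.1(a) and (3.2). $\square$

**Proof of Theorem 3.2.** The first row of Table 1 follows from Theorem 2.1(c) and (3.2). The remaining values of $R_{\rm poly}$ follow from Theorem 3.1 with $k=m-1$. Every set of $l\ge3$ vertices carries a cycle of length $l$. Proposition 3.4(ii) therefore gives $R\ge V_l$ for $s<d/(2l-2)$. The matching upper bound is Theorem 2.1(a) for $l<m$, and is given by the empirical estimator for $l=m$. $\square$

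## 4. Examples and discussion

**Example 4.1.** Let $\Gamma$ be the complete bipartite graph $K_{k,k}$ with even $k\ge4$. The covariates form a $k\times k$ array, with one response for each row and each column. This is a graphical model. The empirical estimator can be improved for some $f$ if $s>d/(4k-2)$, and for no $f$ if $s<d/(4k-2)$. These statements follow from Theorem 2.1(a) and from Proposition 3.4(ii), applied to a Hamiltonian cycle.

Under A($k$), Theorems 2.1(b) and 3.1 show that the corresponding threshold for feasible estimators is $kd/(8k-4)$. As $k$ grows, the first threshold tends to zero, while the second stays above $d/8$.

**Example 4.2.** Let $\Gamma$ be complete with $m=10$, and take $d=9$ and $s=2$. Here A$_0$(9) suffices. Let $\mathcal Y=\{\pm1\}$ and $p_0=1$. For the probability that all responses equal one, we have $V_l=4^{-10}\sum_{i=1}^l\binom{10}i$. In $\mathcal P$ this gives

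$$R=175\cdot4^{-10},\qquad R_{\rm poly}=1023\cdot4^{-10}.$$

For $f=y_1+c\,y_1\cdots y_{10}$ we get $R=V_1=1$ and $R_{\rm poly}=1+c^2$. The ratio of the two risks is therefore unbounded.

Some complexity assumption is needed. The only infeasible step in Theorem 2.1(a) is to find a vector of polynomial length that satisfies exponentially many easily checked inequalities. This search lies in the polynomial hierarchy, so it would be feasible if P were equal to NP.

We have not treated the boundary values of $s$. Nor have we shown that the upper end of (1.2) is sharp when $k$ is odd and $\Gamma$ is not complete. Our feasible estimators serve to locate the threshold; their running times are polynomials of high degree.

## 5. Proof of Theorem 2.1

All bounds are uniform over the model. The symbol $\tilde O$ allows a fixed power of $\log n$. A quantity is *negligible* if it is $O(n^{-1/2-\delta})$ for some $\delta>0$.

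Fix an integer $q>s$. For $\nu\ge0$, let $Q_\nu$ be the orthogonal projection onto the functions that, for each $y$ and on each dyadic cube of side $2^{-\nu}$, are polynomials of degree less than $q$ in each coordinate of $x$. Put $Q_{-1}=0$ and $\Delta_\nu=Q_\nu-Q_{\nu-1}$. The $Q_\nu$ are tensor products of operators on single variables. They are uniformly bounded in the supremum norm and commute with integration over a variable.

Call $g$ *$s$-smooth* if $\|g-Q_\nu g\|_\infty\le C2^{-\nu s}$ for all $\nu\ge-1$, with $C$ independent of $n$. Functions with bounded Hölder norm are $s$-smooth. The property is preserved by $Q_\nu$ and by integration over a variable.

**Lemma 5.1.** *If $g_1,\dots,g_r$ are $s$-smooth and $F$ is a fixed infinitely differentiable function, then $F(g_1,\dots,g_r)$ is $s$-smooth.*

**Proof.** Work on a cube of side $2^{-\nu}$. By Markov's inequality for polynomials, derivatives of order $a$ of $Q_\nu g_i$ are $O(\sum_{\nu'\le\nu}2^{\nu'(a-s)})$. A derivative of order $q$ of $F(Q_\nu g_1,\dots,Q_\nu g_r)$ is a bounded combination of products of these, with orders $a_1+a_2+\dots=q$.

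A product with one factor is $O(2^{\nu(q-s)})$. The same holds for several factors, because then $\sum_i(a_i-s)_+<q-s$. Taylor's formula gives a polynomial approximation with error $O(2^{-\nu s})$. Replacing $Q_\nu g_i$ by $g_i$ adds an error of the same order. $\square$

For $1\le j\le m$, let $\Pi_j$ project onto the sum of those $G_S$ for which $C_j$ is the first of $C_1,\dots,C_m$ to contain $S$. It is a signed sum of partial integrations.

Let $\Pi_0$ project onto the functions in $H_l\ominus H_1$ that are polynomials of degree at most $\log n$ in each coordinate of $x$. Its range has an orthonormal basis $(e_\alpha)$ of size $\tilde O(1)$, built from Legendre polynomials. Each $e_\alpha$ lies in one $G_S$, is a product of functions of single variables, and is bounded by $\tilde O(1)$. In particular, $\Pi_0$ has norm $\tilde O(1)$ on bounded functions. Put $\Pi=\sum_{j=0}^m\Pi_j$.

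Replace the ANOVA components of $\psi$ by their Taylor polynomials of degree $\lfloor\log n\rfloor$. This keeps derivatives bounded and changes $p$ by a factor $1+O(n^{-4})$. Such a change does not affect the conclusions of Lemmas 5.2 and 5.5. In deriving them we therefore assume $\Pi\log p=\log p$.

For a function of $z_{C_j}$ define the cut norm

$$\|g\|_\square=\max_y\ \sup_{|b_e|\le1}\Big|\int g(y,x)\prod_{e\ni j}b_e(x_e)\,dx\Big|.$$

For even $k$, split the $k$ covariates into halves $x'$ and $x''$. Let $\|g\|_{\rm op}$ be the maximum over $y$ of the $L_2$ operator norm of the kernel $g(y,x',x'')$. Then $\|g\|_\square\le\|g\|_{\rm op}\le\|g\|_\infty$, and integration over a variable contracts both norms.

For part (a) put $\|\cdot\|_*=\|\cdot\|_\square$ and $\kappa=d/2$. For part (b) put $\|\cdot\|_*=\|\cdot\|_{\rm op}$ and $\kappa=kd/4$. In both cases $ls>\kappa$. Let $\nu_*$ be the largest integer with $2^{2\kappa\nu_*}\le n$, and set

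$$\mathcal N(g)=\max_{0\le\nu\le\nu_*}2^{-\kappa\nu}\|Q_\nu g\|_* .$$

Finally, let $d_0$ be the dimension of $X$, fix an integer $a_0>1+d_0/s$, and put $\eta=n^{-1/(2a_0)}$.

**Lemma 5.2.** *There is an estimator $\hat p$, based on $O(n/\log n)$ observations, with the following properties outside an event of probability $O(n^{-2})$. We have $\Pi\log\hat p=\log\hat p$, and $\rho=p/\hat p-1$ satisfies*

$$\rho\text{ is $s$-smooth},\qquad\|\rho\|_\infty=\tilde O(\eta), \tag{5.1}$$

$$\|\Pi_0\rho\|_\infty+\max_{j\ge1}\mathcal N(\Pi_j\rho)=\tilde O(n^{-1/2}). \tag{5.2}$$

**Proof.** We use $a_0$ batches of size $n'=\lfloor n/\log n\rfloor$. Choose $\nu_0$ with $2^{-\nu_0s}\asymp\eta$, and apply $Q_{\nu_0}$ to the empirical measure of the first batch. Call the result $\tilde p$. By Hoeffding's inequality,

$$\|\tilde p-Q_{\nu_0}p\|_\infty=\tilde O(2^{\nu_0d_0}n^{-1/2})=o(\eta)$$

with the required probability. So $\tilde p$ is $s$-smooth and within $O(\eta)$ of $p$.

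Put $\hat p_1=\exp(\Pi\log\tilde p)$. A function in the range of $\Pi_0$ that is bounded by $\tilde O(\eta)$ is $s$-smooth, by Markov's inequality for polynomials. Lemma 5.1 now gives (5.1) for $\hat p_1$.

We construct $\hat p_a$ for $a\le a_0$ by induction. Its residual $\rho$ is to satisfy (5.1) and $\|\Pi_0\rho\|_\infty=\tilde O(\eta^a)$. In addition, for each $j\ge1$ there is to be an $h_j$ in the range of $Q_{\nu_*}\Pi_j$ with

$$h_j\ s\text{-smooth},\qquad\|h_j\|_\infty=\tilde O(\eta^a),\qquad\mathcal N(\Pi_j\rho-h_j)=\tilde O(n^{-1/2}). \tag{5.3}$$

For $a=1$ take $h_j=Q_{\nu_*}\Pi_j\rho$.

Given $\hat p_a$, use a new batch to form the signed measure $\hat\rho=n'^{-1}\sum_i\delta_{Z_i}/\hat p_a(Z_i)-\mu$. Its mean has density $\rho$. With probability $1-O(n^{-2})$,

$$\|\Pi_0(\hat\rho-\rho)\|_\infty+\max_{j\ge1}\mathcal N(\Pi_j(\hat\rho-\rho))=\tilde O(n^{-1/2}). \tag{5.4}$$

For the first term this is Hoeffding's inequality. For the second it suffices to treat the $C_j$-marginal of $\hat\rho-\rho$, for fixed $y$ and $\nu$.

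In the cut norm, move $Q_\nu$ onto the functions $b_e$. These then range over bounded balls in spaces of dimension $O(2^{\nu d})$. The supremum of a $k$-linear form over unit balls is at most twice its maximum over $1/(2k)$-nets. The nets have logarithmic size $O(2^{\nu d})$, so Hoeffding's inequality gives the bound $\tilde O(2^{\nu d/2}n^{-1/2})$.

In the operator norm we use Tropp (2012, Theorem 1.6). For independent centered $D\times D$ matrices $S_i$ with $\|S_i\|\le b$, and with $\|\sum ES_iS_i^\top\|$ and $\|\sum ES_i^\top S_i\|$ at most $v$, it states that

$$P\Big(\Big\|\sum S_i\Big\|\ge t\Big)\le2D\exp\{-t^2/(2v+2bt/3)\}.$$

Here $D\asymp2^{2\kappa\nu}\le n$. Before centering, a summand is a bounded multiple of $\phi(X')\phi(X'')^\top$, where $\phi$ is a vector of orthonormal basis functions and $|\phi|^2=O(D)$. Thus $b=O(D)$ and $v=O(n'D)$. The average has norm $\tilde O(\sqrt{D/n})$, which proves (5.4).

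Put $\hat h_0=\Pi_0\hat\rho$. For $j\ge1$, the function $h_j$ satisfies bounds of the form (5.3) with $\hat\rho$ in place of $\rho$, by (5.4). The constants depend only on the model. Let $\hat h_j$ be any function in the range of $Q_{\nu_*}\Pi_j$ that satisfies these bounds with doubled constants. It can be found on a finite grid.

Set $\hat h=\sum_{j=0}^m\hat h_j$ and $\hat p_{a+1}=\hat p_ae^{\hat h}$. The new residual is

$$(1+\rho)e^{-\hat h}-1=\rho-\hat h+g,$$

where $g$ is $s$-smooth and $\|g\|_\infty=\tilde O(\eta^{a+1})$. Its image under $\Pi_j$ is $(\Pi_j\rho-\hat h_j)+\Pi_jg$. By (5.4), the induction continues with $h_j=Q_{\nu_*}\Pi_jg$. Since $\eta^{a_0}=n^{-1/2}$, the estimator $\hat p=\hat p_{a_0}$ satisfies (5.2). $\square$

We next factor $1+\rho$. Write $u_0=\Pi_0\log(1+\rho)=\sum_{i=2}^lu^{(i)}$ with $u^{(i)}\in H_i\ominus H_{i-1}$. These functions are $\tilde O(\eta)$.

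**Lemma 5.3.** *Suppose (5.1) holds and $\log(1+\rho)$ lies in the range of $\Pi$. Then there are $s$-smooth functions $v_j(z_{C_j})$, bounded by $\tilde O(\eta)$, such that*

$$1+\rho=e^{u_0}\prod_{j=1}^m(1+v_j),\qquad\Big\|\Pi_j\sum_{i=1}^mv_i-v_j\Big\|_\infty=O(1/n).$$

**Proof.** Start with $v_j=\exp(\Pi_j\log(1+\rho))-1$, and define the defects $\lambda_j=\Pi_j\sum_iv_i-v_j$. They are functions of $z_{C_j}$ and sum to zero. Replacing $1+v_j$ by $(1+v_j)e^{\lambda_j}$ therefore preserves the product.

The new $v_j$ equals $v_j+\lambda_j+\tilde O(\eta)\|\lambda_j\|_\infty$, and the functions $v_j+\lambda_j$ have zero defects. So the largest defect shrinks by a factor $\tilde O(\eta)$. Repeat this $2a_0$ times. Smoothness is preserved by Lemma 5.1. $\square$

Call the $v_j$ and $u^{(i)}$ *factors*, and give them *weights* $1$ and $i$, respectively. A *monomial* is a product of factors in which each $v_j$ occurs at most once. Its weight is the sum of their weights. A monomial of weight at most $i$ belongs to $H_i$. Taylor expansion of $e^{u_0}$ gives

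$$\rho=\sum_jv_j+u_0+\sum_Mc_MM+O(1/n), \tag{5.5}$$

with a fixed finite sum over monomials $M$ of degree at least two. Hence

$$v_j=\Pi_j\rho-\sum_Mc_M\Pi_jM+O(1/n). \tag{5.6}$$

We shall substitute (5.6) repeatedly, and need a class of integrals that is closed under this operation. A *diagram* of *order* $r$ is a multilinear form

$$D(g_1,\dots,g_r)=\int b(\xi)\prod_{a=1}^rg_a(\tau_a\xi)\,d\xi$$

with the following properties.

1. The finitely many variables in $\xi$ are independent and uniform on $\mathcal Y$ or $[0,1]^d$. The function $b$ is a product of functions of single variables, each bounded by one.
2. Each slot $a$ has one of the factors as its *type*. The map $\tau_a$ assigns distinct variables to the arguments of that factor, and applies a measure-preserving bijection to each.
3. Any two slots with types among the $v_j$ share at most one variable.

The weight of $D$ is the sum of the weights of its types. Its *value* $D^\circ$ is obtained by filling each slot with its type. If $b$ is as in property 1, then $\int bM$ is the value of a diagram, because $\Gamma$ is simple.

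Values of diagrams of order greater than $a_0$ are $\tilde O(\eta^{a_0+1})$ and hence negligible. Only bounded orders will occur.

**Lemma 5.4.** *Let all types in $D$ be among the $v_j$.*

*(i) For every $a$ we have $|D(g_1,\dots,g_r)|\le\|g_a\|_\square\prod_{a'\ne a}\|g_{a'}\|_\infty$.*

*(ii) Fill each slot of type $v_j$ with some $Fv_j$ or $F\Pi_jM$, where $F$ is of the form $\Delta_\nu$ or $\mathrm{id}-Q_\nu$. The result is an integral of values of diagrams against a signed measure of bounded total variation that does not depend on the factors. The order and weight of these diagrams are the total degree and weight of the inserted monomials.*

**Proof.** For (i), fix the variables not used by slot $a$. Every other slot then depends on at most one remaining variable.

For (ii), write a covariate as $x=2^{-\nu}(c+t)$, with $c$ integer and $t\in[0,1)^d$. On this variable,

$$Q_\nu g(x)=\int_{[0,1)^d}K(t,t\oplus t')\,g\big(2^{-\nu}(c+(t\oplus t'))\big)\,dt',$$

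where $K$ is a fixed bounded kernel and $\oplus$ is addition modulo one. For fixed $t'$, this is a measure-preserving bijection combined with a bounded multiplier. Both can be absorbed into a diagram.

Next, $\Pi_jM$ is a signed sum of partial integrals of $M$. Give each factor of $M$ its own slot, and use new variables for those integrated out. Two new slots of $v$-type share at most one variable, since their types are different. A new slot and an old slot share only variables that the replaced slot shared with the old one. Thus property 3 is preserved. Treat the slots one at a time. $\square$

Let $\mathcal W_J$ be the space of functions that are orthogonal to $H_l$ in $L_2(\mu)$ and are constant in $x$ on dyadic cubes of side $2^{-J}$. Fix $J$, and let $w$ range over a bounded subset of $\mathcal W_J$. By (5.5), $\int w\rho$ is, up to $O(1/n)$, a bounded linear combination of values of diagrams of order at least two and weight greater than $l$.

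**Lemma 5.5.** *In cases (a) and (b), on the event of Lemma 5.2, $\int w\rho$ is negligible.*

**Proof.** We show that $D^\circ$ is negligible whenever $D$ has order at least two and weight greater than $l$. We use downward induction on the order, starting above $a_0$.

Suppose first that $D$ has a slot of type $u^{(i)}$. Expand this factor in the $e_\alpha$ that belong to $H_i\ominus H_{i-1}$. By (5.5), its coefficients are

$$\int e_\alpha\rho-\sum_Mc_M\int e_\alpha M+\tilde O(1/n).$$

The first integral is $\tilde O(n^{-1/2})$ by (5.2). Another slot supplies a factor $\tilde O(\eta)$, so its contribution is negligible. The integral $\int e_\alpha M$ vanishes unless $M$ has weight at least $i$. Write it with new variables, and absorb the $e_\alpha$ in the old slot into $b$. We get $\tilde O(1)$ diagrams, with coefficients $\tilde O(1)$, of larger order and no smaller weight. The induction hypothesis applies to them.

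Otherwise all types are among the $v_j$, and there are $r\ge l+1$ slots. Let $g_1,\dots,g_r$ be their factors, and put $\bar Q_\nu=\mathrm{id}-Q_\nu$. Telescoping gives

$$D^\circ=D(\bar Q_{\nu_*}g_1,\dots,\bar Q_{\nu_*}g_r)+\sum_{\nu=0}^{\nu_*}\sum_{a=1}^rD(\bar Q_\nu g_1,\dots,\bar Q_\nu g_{a-1},\Delta_\nu g_a,\bar Q_{\nu-1}g_{a+1},\dots,\bar Q_{\nu-1}g_r).$$

The first term is $O(2^{-\nu_*ls})$, which is negligible because $ls>\kappa$.

In each remaining term, substitute (5.6) for $g_a$. By Lemma 5.4(ii), the monomials produce diagrams of larger order and weight, and these are negligible by induction. By Lemma 5.4(i) and (5.2), the term containing $\Pi_j\rho$ is at most

$$\tilde O(n^{-1/2})\,2^{\kappa\nu}\min(\eta,2^{-\nu s})^l\le\tilde O\big(n^{-1/2}\eta^{\,l-\kappa/s}\big).$$

This is negligible, and there are only $O(\log n)$ terms. $\square$

In case (c) we have $l=1$ and $\Pi_0=0$. We take $\hat p=\hat p_1$, and we estimate the bias.

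**Lemma 5.6.** *Let $l=1$ and $s>d/4$, and condition on a $\hat p_1$ that satisfies (5.1). There is a sum $\mathbb U_w$ of U-statistics of bounded order in the observations from $I$, linear in $w$, with $E(\mathbb U_w-\int w\rho)^2=o(1/n)$.*

**Proof.** Choose $\beta$ with $1/(2s)<\beta<2/d$. Let $D$ have order $r\ge2$ and types $v_{j_1},\dots,v_{j_r}$. Expand each factor as $\sum_\nu\Delta_\nu v_j$. The terms with $2^{\nu_1+\dots+\nu_r}>n^\beta$ sum to $\tilde O(n^{-\beta s})$, which is negligible. For each remaining term define

$$\Lambda(g_1,\dots,g_r)=D(\Delta_{\nu_1}\Pi_{j_1}g_1,\dots,\Delta_{\nu_r}\Pi_{j_r}g_r).$$

By (5.6) and Lemma 5.4(ii), the term differs from $\Lambda(\rho,\dots,\rho)$ by $O(1/n)$ and by a bounded mixture of values of diagrams of larger order.

Iterate until the order exceeds $a_0$. Up to a negligible error, $\int w\rho$ is then a signed mixture of forms $\Lambda(\rho,\dots,\rho)$. The mixture has total variation $\tilde O(1)$ and does not depend on $p$ or $\hat p$. We construct it for a basis of $\mathcal W_J$ and extend it linearly.

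Put $\zeta_i=\delta_{Z_i}/\hat p(Z_i)-\mu$. Estimate each form without bias by averaging $\Lambda(\zeta_{i_1},\dots,\zeta_{i_r})$ over distinct indices in $I$. Write $\zeta_i=\rho+(\zeta_i-\rho)$, and note that the covariance operator of $\zeta_i$ is bounded on $L_2(\mu)$. The variance of the average is therefore at most

$$C\sum_{\emptyset\ne S\subset\{1,\dots,r\}}n^{-|S|}\|\Lambda_S\|_{\rm HS}^2.$$

Here $\Lambda_S$ is obtained by putting $\rho$ in the slots outside $S$, and the norm is the Hilbert–Schmidt norm.

Dropping the projections $\Pi_{j_a}$ for $a\in S$ can only increase this norm. Hence

$$\|\Lambda_S\|_{\rm HS}^2\le\tilde O(\eta^{2(r-|S|)})\iint\prod_{a\in S}|K_a(\tau_a\xi,\tau_a\xi')|\,d\xi\,d\xi',$$

where $K_a$ is the kernel of $\Delta_{\nu_a}$ on functions of $z_{C_{j_a}}$. This kernel is bounded by a product over covariates of kernels with supremum $O(2^{\nu_ad})$ and integral $O(1)$.

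For each variable, integrate the kernel with the largest $\nu_a$, and bound the others by their suprema. Two slots share at most one variable, so each pair of slots is charged at most once. The double integral is thus at most a constant times

$$\prod_{a<a'\text{ in }S}2^{d\min(\nu_a,\nu_{a'})}\le2^{d(|S|-1)\sum_a\nu_a/2}\le n^{\beta d(|S|-1)/2}.$$

The contribution of $S$ to the variance is therefore

$$\tilde O\big(n^{-1}\eta^{2(r-|S|)}n^{-(|S|-1)(1-\beta d/2)}\big).$$

This is $O(n^{-1-\delta})$ for some $\delta>0$, since $r\ge2$ and $\beta d<2$. Minkowski's inequality extends the bound to the mixture. $\square$

**Proof of Theorem 2.1.** Let $\hat w$ minimize $\int(f-w/\hat p)^2\hat p$ over $\mathcal W_J$, and define $\mathbb T$ by (2.1). In (a) and (b) take $\mathbb U=0$. In (c) take $\mathbb U_{\hat w}$, truncated to $[-1,1]$. Use the empirical estimator instead if a step fails, or if $\hat p$ leaves a fixed compact subinterval of $(0,\infty)$ that contains the range of all densities in the model with room to spare. For fixed $J$, both $\hat w$ and $\mathbb T$ are then bounded. Events of probability $O(n^{-2})$ may thus be ignored.

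Let $\mathbb P_I$ denote the empirical measure of the observations in $I$. Since $\int\hat w=0$ and $E_pf_{l,p}=E_pf$, we have

$$\mathbb T-\mathbb P_If_{l,p}=(\mathbb P_I-E_p)\Big(f-\frac{\hat w}{\hat p}-f_{l,p}\Big)+\Big(\mathbb U-\int\hat w\rho\Big).$$

The last term has mean square $o(1/n)$ by Lemmas 5.5 and 5.6. The same is true of $\mathbb P_If_{l,p}-\mathbb P_nf_{l,p}$, because $|I|/n\to1$.

The functions $w/p$ are orthogonal to $H_l$ in $L_2(p)$, and $\hat p-p\to0$ uniformly. By Pythagoras' theorem, the left side of (2.2) is therefore at most

$$\min_{w\in\mathcal W_J}\int(f-w/p)^2p-\int f_{l,p}^2\,p+o(1).$$

The union of the spaces $\mathcal W_J$ is dense in the orthogonal complement of $H_l$ in $L_2(\mu)$. Hence the displayed difference decreases to zero as $J\to\infty$. It is continuous in $p$ for the supremum norm, and the closure of the model is compact. By Dini's theorem the convergence is uniform. Letting $J$ grow sufficiently slowly with $n$ proves (2.2).

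It remains to check feasibility in (b) and (c). All spaces used have polynomial dimension. Integrals and suprema are taken in fixed dimension, so they can be computed to accuracy $n^{-C}$ on grids of polynomial size.

In (b), the constraints on $\hat h_j$ are convex. They involve only supremum norms and matrix operator norms. Because the constants were doubled, their solution set contains a ball of radius $n^{-O(1)}$, and it lies in a ball of radius $n^{O(1)}$. The ellipsoid method finds a point of such a set in polynomial time (Grötschel, Lovász and Schrijver 1988).

In (c), the kernels are multilinear forms of bounded order on spaces of polynomial dimension. Their coefficients are nonrandom and polynomially bounded, so they can be tabulated.

Finally, replace $f$ by $f_n$ as in Section 2, and round to $O(\log n)$ digits. Neither step affects (2.2). The exponents in the circuit sizes do not depend on $J$, so the sizes remain polynomial when $J$ grows slowly. $\square$
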